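# On Cache-Aided Multi-User Private Information Retrieval with a Single Database

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cache-aided multi-user private information retrieval with $N$ files and $K$ cooperating users, each with a cache of $M$ files. We use the placement of Rajput and Rajan, in which a database broadcasts the content of all the caches and the users secretly divide it among themselves, and we allow any division of the broadcast bits. For arbitrary demands, zero error and perfect privacy in one delivery, we prove that a *single* database needs rate at least $N-\frac{NKM}{N+K-1}$, and we attain this rate for $M\le\frac{N+K-1}{K^2}$. For fixed $N$ and every $0<M<N$, the optimal single-database rate has the same limit, as $K\to\infty$, as the optimal rate of coded caching without privacy. If the caches are instead known to the databases, the optimal rate for any fixed number of non-colluding databases stays strictly above that limit. These results cover nonlinear schemes. The single-database schemes rest on a batch code of minimum length and need very large subpacketization. For two databases, when every file is demanded, we also attain the optimal rate $N(1-M)$ for all $M\le 1/K$.

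**Index Terms:** Private information retrieval, coded caching, single database, batch codes.

## I. Introduction

Private information retrieval (PIR), introduced by Chor et al. [1], lets a user download one of $N$ files without revealing which one. With $S$ non-colluding databases, the optimal download is $1+\frac1S+\cdots+\frac1{S^{N-1}}$ files [2]. A cache of $M$ files that is known to the databases only multiplies this by $1-M/N$ [3], so a single database must still send $N-M$ files. Side information unknown to the database is more useful [4], but the user has to obtain it from somewhere.

Zhang et al. [5] combined PIR with coded caching [6] in the problem of cache-aided multi-user PIR (MuPIR). Their product design (PD) multiplies the rate of the Maddah-Ali–Niesen (MAN) scheme by the PIR download above. Rajput and Rajan [7] then let the users secretly decide who stores which part of a common placement broadcast. For $S\ge2$, $K\ge N$ and demands that include every file, they improved on the PD at one small cache size. They did not determine how much this secret can achieve.

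Secret caches also appear in demand-private coded caching [8]–[12]. There the demands are hidden from other users, while the server knows both the caches and the demands.

In this paper, we show that the secret of [7] can replace the assumption of non-colluding databases. With sufficiently many users, it does strictly better than that assumption.

*Notations:* We write $[N]=\{1,\dots,N\}$ and $A_{1:N}=(A_1,\dots,A_N)$. The symbol $\oplus$ denotes bitwise addition, and logarithms are binary.

### A. Cache-aided multi-user private information retrieval [5], [7]

Each of $S\ge1$ databases stores $N\ge2$ independent uniform files $W=W_{1:N}$ of $L$ bits each. There are $K\ge2$ users. Unless stated otherwise, the demand vector $\theta=(d_1,\dots,d_K)$ may be any element of $[N]^K$.

In **split placement**, a database broadcasts a string $Z$, which is a fixed function of $W$. Before knowing $\theta$, the users secretly partition the bit positions of $Z$ into $K$ sets of size at most $ML$. User $k$ stores its part $Z_k$. The scheme of [7] uses a random permutation of $K$ fixed blocks, whereas we allow any random partition. In **public placement**, which is the model of [5], the partition is fixed.

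In the delivery phase, the users generate queries $Q_{1:S}$ from $\theta$ and their common secret randomness. This randomness includes the partition, takes finitely many values, and is independent of $W$ and $\theta$. Database $s$ broadcasts an answer $A_s$, which is a function of $(Q_s,W)$ whose length is determined by $Q_s$. Knowing $\theta$ and the secret randomness, user $k$ must recover $W_{d_k}$ from $(Z_k,A_{1:S})$ without error. Privacy means that
$$I(\theta;Q_s,A_s,W,Z)=0\qquad\text{for all } s\in[S],$$
or equivalently that the distribution of $Q_s$ does not depend on $\theta$.

The rate $R$ is the expected total length of the answers divided by $L$. As in [7], we consider one delivery and do not count the queries or the storage of the secret.

A pair $(M,R)$ is *achievable* if it is a limit of pairs attained by schemes. The optimal rates under the two placements are denoted by $R^{\rm sp}_{S,K}(M)$ and $R^{\rm pub}_{S,K}(M)$. We write $R^{\rm np}_K(M)$ for the optimal worst-case, zero-error rate of coded caching without privacy. All three are convex in $M$, by memory sharing.

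### B. Our contributions

- In Section II, we construct a code of length $N+K-1$ files that serves any $K$ requests from disjoint sets of bits. This length is the minimum possible.

- In Subsection III-B, we prove that for all $N,K\ge2$,
$$R^{\rm sp}_{1,K}(M)=N-\frac{NK}{N+K-1}M\qquad\text{for } 0\le M\le\frac{N+K-1}{K^2}.$$
The lower bound holds for every $M$.

- In Subsection III-C, we show how a single database can deliver secret caches without learning them, at an extra cost of at most $N/K$ files per cache. For $K\le N$, we attain the MAN points with $M\ge N/K$ at an extra cost of at most $2\sqrt{N/K}$ files per cache.

- In Subsection III-D, we return to the demands considered in [7]. With two databases, we attain the optimal point $(1/K,\,N-N/K)$ with subpacketization $2K$.

- In Section IV, we determine the least cache size for a given single-database rate within a factor of $5$. We then prove that for fixed $N$, $S$ and $0<M<N$,
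$$\lim_{K\to\infty}R^{\rm sp}_{1,K}(M)=\lim_{K\to\infty}R^{\rm np}_K(M)<\liminf_{K\to\infty}R^{\rm pub}_{S,K}(M).$$
The proof does not require knowing the non-private tradeoff.

For finite $K$, we do not determine the exact single-database rate in the range $(N+K-1)/K^2<M<N$.

## II. Batch code with minimum length

A multiset batch code [13] encodes data so that any $K$ requests, with repetitions allowed, can be served from $K$ disjoint sets of code symbols. Here a request is a whole file and a code symbol is a single bit. Our construction borrows the coordinate shifts of zigzag codes [14] and the idea of piggybacking [15]. The following example shows how it works.

**Example 1.** Let $N=K=2$. Index the eight bits of each of the files $a$ and $b$ by $(\alpha,\beta,\gamma)\in\{0,1\}^3$, and write $\bar\alpha=1-\alpha$. Block $(\alpha,\beta,\gamma)$ contains $a(\alpha,\beta,\gamma)$, $b(\alpha,\beta,\gamma)$ and $Y_a\oplus Y_b$, where
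$$Y_a=a(\bar\alpha,\beta,\gamma)\oplus\bar\gamma\,a(\alpha,\beta,1),\qquad Y_b=b(\alpha,\bar\beta,\gamma)\oplus\gamma\,b(\alpha,\beta,0).$$
The blocks are divided as follows.

| Requests | First recovery set | Second recovery set |
|---|---|---|
| $a,a$ | $\alpha=0$ | $\alpha=1$ |
| $b,b$ | $\beta=0$ | $\beta=1$ |
| $a,b$ | $\gamma=0$ | $\gamma=1$ |

In each recovery set, every parity has exactly one unknown term. These terms are the four missing bits of the requested file.

### A. The code

Let $P$ be a finite set, let $r\ge2$, and put
$$\Omega=[r]^P,\qquad \Omega_{p,k}=\{\omega\in\Omega:\omega_p=k\}.$$
For each $p\in P$, the sets $\Omega_{p,1},\dots,\Omega_{p,r}$ partition $\Omega$ into equal parts. Let $\omega+je_p$ be the result of adding $j$, modulo $r$, to coordinate $p$ of $\omega$.

Take a data item $x(\omega)\in\mathcal X$ for each $\omega\in\Omega$, and arbitrary functions $C_{p,k}:\mathcal X\to\{0,1\}^c$ for $p\in P$ and $k\in[r]$. Define the parities
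$$Y(\omega,j)=\bigoplus_{p\in P}C_{p,\omega_p}\big(x(\omega+je_p)\big),\qquad j\in[r-1].\tag{1}$$

**Lemma 1.** *Fix $p$ and $k$. The values $x(\omega)$ and $Y(\omega,j)$, for $\omega\in\Omega_{p,k}$ and $j\in[r-1]$, determine $C_{p,k}(x(\omega'))$ for every $\omega'\in\Omega$.*

*Proof.* The claim is immediate for $\omega'\in\Omega_{p,k}$. Otherwise, $\omega'=\omega+je_p$ for some $\omega\in\Omega_{p,k}$ and $j\in[r-1]$. For every $p'\ne p$, the point $\omega+je_{p'}$ lies in $\Omega_{p,k}$, so the corresponding term of (1) is known. Removing these terms leaves $C_{p,k}(x(\omega'))$. ∎

To obtain a batch code, take
$$r=K,\qquad P=[N]^K,\qquad \mathcal X=\{0,1\}^N,\qquad C_{\theta,k}(x)=x_{d_k}.\tag{2}$$
Block $\omega$ consists of $x(\omega)$ and its $K-1$ parities, so the code has the length of $N+K-1$ files. By Lemma 1, the disjoint sets $\Omega_{\theta,1},\dots,\Omega_{\theta,K}$ serve the requests $\theta$.

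No code is shorter. If the codeword $Z$ is partitioned into parts $Z_1,\dots,Z_K$ that each determine $W_1$, then
$$\sum_kH(Z_k)\ge KL+H(Z\mid W_1)=(K+N-1)L,$$
because $Z$ determines every file.

## III. Cache-aided multi-user private information retrieval with split placement

### A. Known results on coded caching

In the MAN scheme [6] with parameter $t\in\{0,\dots,K\}$, each file has equal subfiles $W_{n,U}$ indexed by the $t$-subsets $U$ of $[K]$. User $k$ caches the subfiles with $k\in U$. For every $(t+1)$-subset $U$, the server sends $\bigoplus_{k\in U}W_{d_k,U\setminus\{k\}}$. This attains $\big(\frac{tN}K,\frac{K-t}{t+1}\big)$, and memory sharing gives
$$R^{\rm np}_K(M)\le\frac{N-M}{M},\qquad 0<M\le N.\tag{3}$$
Indeed, at $KM/N=t+\delta$ with $t<K$ and $0\le\delta\le1$, the interpolated rate is $\frac{(K+1)(t+2-\delta)}{(t+1)(t+2)}-1$. Now use $(t+2-\delta)(t+\delta)\le(t+1)^2$ and $(K+1)(t+1)\le K(t+2)$.

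We also use the following lower bound [16]:
$$R^{\rm np}_K(M)\ge j-\frac{j^2M}{N},\qquad j\in[\min(N,K)].\tag{4}$$
It follows by averaging $jL\le RL+I(W_D;Z_{1:j})$ over the $j$-subsets $D$ of the files.

### B. Proposed scheme for small caches

Let $S=1$. Use the code (2), and put $m=|\Omega|$.

**Subpacketization:** Each file has $L=Km=K^{N^K+1}$ bits. The bits of $W_n$ are denoted by $u_n(i)$ and $v_n(i,j)$, for $i\in[m]$ and $j\in[K-1]$.

**Placement phase:** For each $i\in[m]$, the database broadcasts the block
$$B_i=\Big(u_1(i),\dots,u_N(i),\ \bigoplus_{n}v_n(i,1),\dots,\bigoplus_nv_n(i,K-1)\Big).$$
The sums across files are those of the Chen–Fan–Letaief (CFL) placement [17]. The users draw a uniform ordered partition $(I_1,\dots,I_K)$ of $[m]$ into equal parts. User $k$ stores the blocks $B_i$ with $i\in I_k$.

**Delivery phase:** The query is a bijection $\pi:\Omega\to[m]$, chosen uniformly subject to
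$$\pi(\Omega_{\theta,k})=I_k\quad\text{for all }k\in[K].\tag{5}$$
The database forms the parities (1) of the data
$$x(\omega)=\big(u_1(\pi(\omega)),\dots,u_N(\pi(\omega))\big).$$
Every term of (1) is a bit of a single file. We can therefore write $Y(\omega,j)=\bigoplus_nY_n(\omega,j)$, where $Y_n$ collects the terms from $u_n$. The answer consists of the bits
$$A_n(\omega,j)=v_n(\pi(\omega),j)\oplus Y_n(\omega,j),\qquad n\in[N],\ \omega\in\Omega,\ j\in[K-1].$$

**Decoding:** For $\omega\in\Omega_{\theta,k}$, user $k$ holds $B_{\pi(\omega)}$. It thus knows $x(\omega)$ and
$$Y(\omega,j)=\bigoplus_nA_n(\omega,j)\ \oplus\ \bigoplus_nv_n(\pi(\omega),j).$$
By Lemma 1, it recovers all of $u_{d_k}$. It then computes every $Y_{d_k}(\omega,j)$ and obtains $v_{d_k}$ from the answer.

**Theorem 1.** *This scheme is private and attains $(M,R)=\big(\frac{N+K-1}{K^2},\,N-\frac NK\big)$.*

*Proof.* Each cache has $(N+K-1)m/K$ bits, and the answer has $N(K-1)m$ bits. Dividing by $L=Km$ gives the stated pair.

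Fix $\theta$. Every bijection satisfies (5) for exactly one partition, and every partition admits the same number of bijections. Hence $\pi$ is uniform over all bijections, whatever $\theta$ is. ∎

**Example 2.** For $N=K=2$, we may use the smaller code of Example 1. Each file has 16 bits, and each user keeps four of the eight 3-bit blocks. The query labels the blocks by $\{0,1\}^3$, so that the two caches become the two recovery sets for the actual demands. The answer has 16 bits. Thus $R=1$ at $M=3/4$, while one database with public placement needs $R=5/4$.

**Theorem 2.** *For all $N,K\ge2$ and $M\ge0$,*
$$R^{\rm sp}_{1,K}(M)\ge N-\frac{NK}{N+K-1}M.\tag{6}$$
*Equality holds for $0\le M\le(N+K-1)/K^2$.*

*Proof.* Fix a query of positive probability, and let $A$ be its answer. By privacy, this query also has positive probability under the demand $(n,\dots,n)$, for every $n$. Hence, for every $n$, there is a partition $Z_1^{n},\dots,Z_K^{n}$ of $Z$ such that each pair $(Z_k^n,A)$ determines $W_n$. In particular, $(Z,A)$ determines $W$.

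Fixing the query and the partition leaves $W$ uniform. Therefore
$$\begin{aligned}KML&\ge\sum_kH(Z_k^n\mid A)\\&=K\,H(W_n\mid A)+\sum_kH(Z_k^n\mid A,W_n)\\&\ge K\,H(W_n\mid A)+H(Z\mid A,W_n)\\&=(K-1)H(W_n\mid A)+H(W\mid A).\end{aligned}$$
Average over $n$ and use $\sum_nH(W_n\mid A)\ge H(W\mid A)$. This gives
$$KML\ge\frac{N+K-1}{N}H(W\mid A)\ge\frac{N+K-1}{N}\big(NL-|A|\big),$$
where $|A|$ is the length of the answer. Taking the expectation over the query proves (6).

The point $(0,N)$ and the point of Theorem 1 both lie on this line. Memory sharing between them gives equality. ∎

**Note 1.** Suppose that the users only permute $K$ fixed blocks. The first paragraph of the proof then shows that one block and $A$ determine every file, so $R\ge N-M$. A finer partition is therefore necessary for any gain with one database and arbitrary demands.

### C. Proposed schemes for larger caches

#### 1) For all $N$ and $K$

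A *keyed scheme* with parameters $(M',R)$, for files of $\ell$ bits, consists of:

- a key $p$, uniform on a finite set $P$;
- cache functions $C_{p,k}:\{0,1\}^{N\ell}\to\{0,1\}^{M'\ell}$;
- a query $q=q(p,\theta)$ in a finite set $\mathcal Q$, whose distribution does not depend on $\theta$;
- answer functions $X_q:\{0,1\}^{N\ell}\to\{0,1\}^{R\ell}$.

We require that, given $p$ and $\theta$, the values $C_{p,k}(x)$ and $X_q(x)$ determine file $d_k$ of the library $x$. Limits of such pairs $(M',R)$ are called *keyed-achievable*.

A keyed scheme is private against one database only if the caches can be filled without revealing $p$. We will achieve this with the code of Section II.

The next lemma restates two known constructions: virtual users [8], [9], and the exchange of caches with transmissions (see [12] and the references there).

**Lemma 2.** *The pair $(M',R)$ is keyed-achievable if either (a) $R\ge R^{\rm np}_{NK}(M')$, or (b) $M'\ge R^{\rm np}_{N^K}(R)$.*

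*Proof.* Index the files by $\mathbb Z_N$. Take $P=\mathbb Z_N^K$ and $q=p+\theta$, which is uniform.

For (a), take a non-private scheme with users $(k,i)\in[K]\times\mathbb Z_N$. Let $C_{p,k}$ be the cache of user $(k,p_k)$. Let $X_q$ be the transmission when each $(k,i)$ demands file $q_k-i$.

For (b), take a non-private scheme with users $q\in\mathbb Z_N^K$. Let $X_q$ be the cache of user $q$. Let $C_{p,k}$ be the transmission when each user $q$ demands file $q_k-p_k$.

In both cases, $C_{p,k}$ and $X_q$ determine file $q_k-p_k=d_k$. ∎

**Lemma 3.** *For a keyed scheme with $R\le N$, there are a function $h$ of $(N-R)\ell+\lceil\log|\mathcal Q|\rceil$ bits and functions $X'_q$ of $R\ell+1$ bits with the following properties. For every $q$, the value $X'_q(x)$ determines $X_q(x)$, and the pair $(h(x),X'_q(x))$ determines $x$.*

*Proof.* Put $b=2^{(N-R)\ell}$. Divide each level set of $X_q$ into as few cells of size at most $b$ as possible. There are at most $2^{R\ell}+2^{N\ell}/b=2^{R\ell+1}$ cells. Let $X'_q(x)$ be the index of the cell containing $x$.

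Join two libraries by an edge if they share a cell for some $q$. Every vertex has degree less than $|\mathcal Q|b$. Greedy colouring gives a proper colouring $h$ with at most $|\mathcal Q|b$ colours, and $h$ is injective on every cell. ∎

Given a keyed scheme, use the code (1) with $r=K$, the key set $P$ and the cache functions $C_{p,k}$. Divide the library into slices $x(\omega)$, $\omega\in\Omega$, each containing $\ell$ bits of every file.

**Placement phase:** For every $\omega$, the database broadcasts the block
$$\big(h(x(\omega)),\,Y(\omega,1),\dots,Y(\omega,K-1)\big).$$
The users draw a secret key $p$, and user $k$ stores the blocks indexed by $\Omega_{p,k}$.

**Delivery phase:** The users send $q(p,\theta)$. The database returns $X'_q(x(\omega))$ for every $\omega$.

**Decoding:** By Lemma 3, user $k$ obtains $x(\omega)$ for all $\omega\in\Omega_{p,k}$. By Lemma 1, it then obtains $C_{p,k}(x(\omega))$ for *all* $\omega\in\Omega$. It applies the decoder of the keyed scheme to each slice.

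**Theorem 3.** *If $(M',R)$ is keyed-achievable and $R\le N$, then*
$$\left(\frac{N-R}{K}+\frac{K-1}{K}M',\ R\right)$$
*is achievable with one database and split placement.*

*Proof.* The case $R=N$ is trivial. Otherwise, it suffices to treat an actual keyed scheme with $R<N$ and take limits.

The broadcast does not depend on $p$, and the query is that of the keyed scheme. The construction is therefore private. Its rate is $R+1/\ell$, and its cache size is
$$\frac1K\left(N-R+(K-1)M'+\frac{\lceil\log|\mathcal Q|\rceil}{\ell}\right).$$
Running copies of the keyed scheme in parallel, with the same key and query, makes $\ell$ arbitrarily large without changing $\mathcal Q$. ∎

#### 2) For $K\le N$

When there are many files, the extra memory can be reduced from $N/K$ to $2\sqrt{N/K}$. The idea is to reassign only a small secret fraction of the MAN placement. This is enough to deliver the privacy keys of Yan and Tuninetti [10].

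Fix $t\in[K]$, and let $r=\lceil\sqrt{NK}\rceil\ge K$ and $P=(\{0,1\}^N)^K$. Take slices $x(\omega)$ as above, with $\ell$ sufficiently large and divisible. Use (1) with
$$C_{p,k}(x)=\bigoplus_np_{k,n}x_n\quad(k\le K),\qquad C_{p,k}=0\quad(k>K).$$

Apply the MAN subdivision to every slice. Divide each subfile $x_{n,U}$ into $t$ equal pieces, and let each member of $U$ *own* one piece. User $k$ then owns a string $O_k(\omega)$ of $N\ell/K$ bits in slice $\omega$. Regard these strings as field elements, and encode $(O_k(\omega))_{\omega\in\Omega}$ with a systematic Reed–Solomon code having $(K-1)|\Omega|/r$ check symbols.

**Placement phase:** The broadcast has two parts.

1. For each user, it contains that user's check symbols and the bits of its MAN cache that it does not own. The user stores these.
2. For each $\omega$, it contains the block $(x(\omega),Y(\omega,1),\dots,Y(\omega,r-1))$.

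The users draw a uniform secret $p\in P$. If $\omega_p\le K$, user $\omega_p$ stores all of block $\omega$. Otherwise, each user $k$ stores $O_k(\omega)$ and an equal share of the parity bits of that block.

**Delivery phase:** The query is $(q_1,\dots,q_K)$, where $q_k$ is $p_k$ with bit $d_k$ flipped. For every slice and every $(t+1)$-subset $U$ of $[K]$, the database sends
$$\bigoplus_{k\in U}\bigoplus_nq_{k,n}\,x_{n,U\setminus\{k\}}(\omega).$$

**Decoding:** User $k$ lacks $O_k(\omega)$ only when $\omega_p\in[K]\setminus\{k\}$. These are $(K-1)|\Omega|/r$ erasures, so it recovers its whole MAN cache. Cancelling the terms of the other users, it obtains $\bigoplus_nq_{k,n}x_n(\omega)$ for every $\omega$. By Lemma 1, it also knows $\bigoplus_np_{k,n}x_n(\omega)$. The sum of the two is $x_{d_k}(\omega)$.

**Theorem 4.** *For $K\le N$ and $t\in[K]$,*
$$R^{\rm sp}_{1,K}\Big(\frac{tN}{K}+2\sqrt{N/K}\Big)\le\frac{K-t}{t+1}.$$

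*Proof.* The query is uniform for every $\theta$, and the rate is that of the MAN scheme. The broadcast has the length of $tN+(r-1)+N(K-1)/r$ files, and all users store equal amounts. Both $(r-1)/K$ and $N/r$ are at most $\sqrt{N/K}$. ∎

### D. Two databases when every file is demanded

In this subsection only, we assume as in [7] that $K\ge N$ and that every file is demanded. Privacy is required among such demand vectors.

**Placement phase:** Divide each file into subfiles $W_{n,i}$, $i\in[2K]$. A database broadcasts the $2K$ sums $\bigoplus_nW_{n,i}$. The users draw a uniform bijection $\sigma:[K]\times[2]\to[2K]$, and user $k$ stores the sums with indices $\sigma(k,1)$ and $\sigma(k,2)$.

**Delivery phase:** For each file $n$, let $k_1,\dots,k_b$ be the users demanding it. For each $c\in[2]$:

- database $c$ receives the index $\sigma(k_1,c)$ with the label $n$;
- for $j\in[b-1]$, the unlabelled pair $\{\sigma(k_j,c),\sigma(k_{j+1},c)\}$ goes to database $c$ if $j$ is even, and to the other database if $j$ is odd.

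Each database receives its pairs as an unordered set. For an index $i$ with label $n$, it returns $W_{n',i}$ for all $n'\ne n$. For a pair $\{i,i'\}$, it returns $W_{n',i}\oplus W_{n',i'}$ for all $n'$.

**Decoding:** By following the chains of pairs, everyone learns $W_{n',i}$ whenever the holder of index $i$ does not demand $n'$. A user demanding $n$ then obtains its own two subfiles of $W_n$ from its cache. The two chains of users demanding $n$ give the remaining subfiles.

**Theorem 5.** *Let $S\ge2$ and $K\ge N$, and suppose that every file is demanded. Under split placement, the optimal rate is $N(1-M)$ for $0\le M\le1/K$.*

*Proof.* Each of the two databases receives $N$ labelled indices and $K-N$ pairs, all mutually disjoint. Since $\sigma$ is uniform, the query is uniform over all such configurations. The scheme is therefore private.

Each database sends $N(N-1)+N(K-N)=N(K-1)$ subfiles. Thus $(1/K,\,N-N/K)$ is attained, and memory sharing with $(0,N)$ gives the stated rate. Conversely, the answers and the caches of $N$ users with distinct demands determine $W$, so $R+NM\ge N$. ∎

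The point given in [7] lies on the same line at a cache size below $1/K$. For $S=2$, that cache size is $1/(K2^{N-1})$.

## IV. Comparison of the rates with the lower bounds and with public placement

We return to arbitrary demands. Put $g_K(M)=N-R^{\rm np}_K(M)$ for $M\ge0$. This function is concave and nonnegative, so $\lambda g_K(M/\lambda)$ is nondecreasing in $\lambda>0$.

**Lemma 4.** *For all $S$, $K$ and $M$, we have $R^{\rm pub}_{S,K}(M)\ge R^{\rm sp}_{S,K}(M)\ge R^{\rm np}_K(M)$. Moreover, if $0<M<N$ and $R=R^{\rm pub}_{S,K}(M)$, then*
$$N-R\le\lambda\,g_K(M/\lambda),\qquad\text{where }\lambda=1-\frac{R}{SN}.\tag{7}$$

*Proof.* See Appendix A. ∎

For $0<R<N$, let $M^*(R)$ be the least cache size at which one database achieves rate $R$ under split placement. Theorem 2 gives
$$M^*(R)\ge\underline M(R):=\frac{(N-R)(N+K-1)}{NK}.$$
Combining (3), Lemma 2 and Theorem 3 gives
$$M^*(R)\le\frac{N-R}{K}+\frac{K-1}{K}\min\Big\{\frac{N-R}{R},\frac{N}{R+1}\Big\}.\tag{8}$$

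**Theorem 6.** *For all $N,K\ge2$ and $0<R<N$, the right-hand side of (8) is at most $5M^*(R)$. If also $\underline M(R)\le N/K$, then*
$$1\le\frac{M^*(R)}{\underline M(R)}\le1+\min\Big\{\frac{N}{N+K-1},\,2\sqrt{K/N}\Big\}.$$

Thus the line (6) gives the required cache size asymptotically, on the whole range $M\le N/K$, whenever $K/N\to0$ or $K/N\to\infty$.

*Proof.* Let $\kappa=\min(N,K)$. We have $(N-R)/K\le(N-R)/\kappa\le\underline M(R)$. If $R\ge\kappa/2$, then $(N-R)/R\le2\underline M(R)$, and the first claim follows.

If $R<\kappa/2$, put $j=\lfloor2R\rfloor+1\le\kappa$. The function $(y-R)/y^2$ decreases for $y\ge2R$. Hence Lemma 4 and (4) give
$$M^*(R)\ge\frac{N(j-R)}{j^2}\ge\frac{N(R+1)}{(2R+1)^2}\ge\frac{N}{4(R+1)},$$
and the first claim follows again.

The condition $\underline M(R)\le N/K$ is equivalent to $R\ge N(K-1)/(N+K-1)$. Under this condition, (8) gives
$$\frac{M^*(R)}{\underline M(R)}\le\frac{1+(K-1)/R}{1+(K-1)/N}\le1+\frac N{N+K-1}.$$
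The remaining bound matters only for $K\le N$, and then $R\ge(K-1)/2$. Memory sharing between $(0,N)$ and the point $t=1$ of Theorem 4 gives
$$M^*(R)\le\frac{N-R}{N-(K-1)/2}\cdot\frac NK\Big(1+2\sqrt{K/N}\Big).$$
Finally, $N^2\le\big(N-\frac{K-1}2\big)(N+K-1)$ because $K-1\le N$. ∎

We next compare with public placement. At $M=tN/K$, $t\in[K]$, the PD scheme [5] has rate
$$\min\Big\{N-M,\ \frac{K-t}{t+1}\Big(1+\frac1S+\cdots+\frac1{S^{N-1}}\Big)\Big\}.$$
By (8), $M^*(R)\le\frac NK\big(1+\frac{K-1}{R+1}\big)$. Therefore
$$R^{\rm sp}_{1,K}(tN/K)\le\frac{K-t}{t-1},\qquad1<t<K.$$
This is below the second term of the PD rate whenever $2S+1<t<K$.

**Example 3.** Let $N=K=100$ and $M=20$. One database with public placement needs rate $80$, and the PD with two databases has rate $7.62$. One database with split placement achieves $80/19\approx4.21$. The MAN rate without privacy is $3.81$.

To compare with *every* scheme for public placement, we need one more lemma. Bounds of this type for small caches are known [18], and we include a short proof of the form that we use.

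**Lemma 5.** *For $K\ge N$, we have $R^{\rm np}_K(M)\ge N(1-M)+(KM-1)/K^2$.*

*Proof.* See Appendix B. ∎

The rate $R^{\rm np}_K(M)$ is nondecreasing in $K$ and at most $N$. Let $R_\infty(M)$ be its limit. This limit is convex in $M$, and hence continuous for $M>0$.

**Theorem 7.** *Fix $N\ge2$, $S\ge1$ and $0<M<N$. Then*
$$\lim_{K\to\infty}R^{\rm sp}_{1,K}(M)=R_\infty(M)<\liminf_{K\to\infty}R^{\rm pub}_{S,K}(M).$$
*In particular, for all sufficiently large $K$, one database with split placement has a strictly smaller optimal rate than $S$ non-colluding databases with public placement.*

*Proof.* For $K>N/M$, Lemma 4, Lemma 2(a) and Theorem 3 give
$$R^{\rm np}_K(M)\le R^{\rm sp}_{1,K}(M)\le R^{\rm np}_{NK}(M-N/K)\le R_\infty(M-N/K).$$
Both ends tend to $R_\infty(M)$, which proves the equality.

Put $g=N-R_\infty$. This function is concave, and $g(0)=0$. A keyed scheme with a fixed key is a non-private scheme, so Lemma 2(b) and (3) give $g(x)\ge Nx/(1+x)$. Lemma 5, with $K>\max(N,1/x)$, gives $g(x)<Nx$ for every $x>0$.

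It follows that $g(x)/x$ is *strictly* decreasing. Otherwise, concavity would make $g$ linear on some interval $[0,y]$ with $y>0$. The first bound would force its slope to be at least $N$, contradicting the second.

By Lemma 4 and (4), $R^{\rm pub}_{S,K}(M)\ge1-M/N$. Hence the number $\lambda$ in (7) is at most
$$\lambda_0=1-\frac{N-M}{SN^2}<1,$$
which does not depend on $K$. Therefore
$$\limsup_{K\to\infty}\big(N-R^{\rm pub}_{S,K}(M)\big)\le\lambda_0\,g(M/\lambda_0)<g(M).\qquad∎$$

## Appendix A: Proof of Lemma 4

Under public placement, the answer of one database can be taken to be the same for all demands. We remove this answer by restricting the library to a set on which it is constant. The following binning lemma turns that set into a library of shorter independent files. It is in the spirit of the reductions to zero-error network codes in [19].

**Lemma 6.** *Let $G\subseteq(\{0,1\}^F)^N$ be nonempty. There are integers $b_n\ge0$ and maps $h_n:\{0,1\}^F\to\{0,1\}^{b_n}$ such that $w\mapsto(h_1(w_1),\dots,h_N(w_N))$ maps $G$ onto $\prod_n\{0,1\}^{b_n}$, and*
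$$\sum_nb_n\ge\log|G|-N\log\big(8NF(F+1)\big).$$

*Proof.* We first find a nonempty $G'\subseteq G$ and integers $c_n\in\{0,\dots,F\}$ such that:

- every prefix $(w_1,\dots,w_{n-1})$ occurring in $G'$ is followed in $G'$ by at least $2^{c_n}$ different values of $w_n$;
- $\sum_nc_n\ge\log|G|-N\log(2F+2)$.

We use induction on $N$, the case $N=0$ being trivial. Classify the prefixes of length $N-1$ by the integer part of the logarithm of their number of extensions in $G$. Some class, say $c_N$, accounts for at least $|G|/(F+1)$ elements of $G$. It therefore contains at least $|G|/\big((F+1)2^{c_N+1}\big)$ prefixes. Apply the induction hypothesis to these prefixes, and keep all extensions of the prefixes that it selects.

Now put $b_n=\max\{0,\,c_n-\lceil\log(2NF)\rceil\}$, which gives the stated bound on the sum. If $b_n>0$, choose $h_n$ uniformly at random. The probability that the extensions of a given prefix all miss a given value is at most
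$$\exp(-2^{c_n-b_n})\le e^{-2NF}.$$
There are at most $2^{NF}$ pairs of a prefix and a value. Hence some $h_n$ takes every value on the extensions of every prefix of length $n-1$. This also holds trivially when $b_n=0$. Any prescribed values can now be attained by choosing $w_1,\dots,w_N$ in turn. ∎

### 1) Split placement

Public placement is a special case of split placement, so $R^{\rm pub}_{S,K}\ge R^{\rm sp}_{S,K}$.

Run a split scheme of rate $R$ independently on $T$ parts of each file. First draw the $T$ partitions. Then, for each $\theta$, draw the remaining randomness conditionally on them. There are finitely many demands, so the law of large numbers gives a realization in which the answers have at most $(R+o(1))TL$ bits for every $\theta$. Fixing this realization gives a non-private scheme. Hence $R^{\rm sp}_{S,K}\ge R^{\rm np}_K$.

### 2) Public placement

We have $R^{\rm pub}_{S,K}(M)\le N-M<N$, and $g_K$ is continuous on $(0,\infty)$. It therefore suffices to prove (7) for an actual scheme with $M>0$ and rate $R<N$.

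Some database, say the first, has expected answer length $aL$ with $R/S\le a\le R$. Run $T$ copies of the scheme, and put $F=TL$. By privacy, we can draw the $T$ queries to the first database once, for all demands. For each $\theta$, draw the remaining randomness conditionally on these queries. As above, there is a realization in which:

- the total answer $A$ of the first database is the same function of $W$ for every $\theta$, and has at most $(a+o(1))F$ bits;
- for every $\theta$, the other answers $X_\theta$ have at most $(R-a+o(1))F$ bits in total.

Let $G$ be a largest level set of $A$, so that $\log|G|\ge(N-a-o(1))F$, and apply Lemma 6.

Given new files $y_n\in\{0,1\}^{b_n}$, a server selects $w\in G$ with $h_n(w_n)=y_n$ for all $n$. It fills the caches with $Z_k(w)$, and on demand $\theta$ it sends only $X_\theta(w)$. Since $A$ is constant on $G$, user $k$ can decode $w_{d_k}$, and hence $y_{d_k}$.

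Concatenate $N$ copies of this non-private scheme, shifting the file labels cyclically. Every file then has
$$\sum_nb_n\ge(\mu-o(1))NF$$
bits, where $\mu=1-a/N>0$. Each cache has at most $NMF$ bits, and the transmission has at most $N(R-a+o(1))F$ bits. Letting $T\to\infty$, we obtain
$$R^{\rm np}_K(M/\mu)\le\frac{R-a}{\mu},$$
which is equivalent to $N-R\le\mu\,g_K(M/\mu)$. Since $\mu\le\lambda$, inequality (7) follows. ∎

## Appendix B: Proof of Lemma 5

Take a non-private scheme with parameters $(M,R)$, and measure entropies in files. Put $\delta=R+NM-N$ and $V=W_{1:N-1}$.

Fix a user $k$. Choose a demand in which every file is requested and only user $k$ requests $W_N$. Let $X$ be the transmission. Every user $j\ne k$ belongs to a set $U$ of $N-1$ users who together request $V$. Decodability gives
$$H(X,V,Z_U)\le R+(N-1)M=N-M+\delta,\qquad H(X,V)\ge N-M.$$
Consequently, $H(Z_j\mid X,V)\le\delta$ for all $j\ne k$, and $H(W_N\mid X,V)\ge M-\delta$.

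Let $Z_{-k}$ denote all caches other than $Z_k$. Since $(X,Z_k)$ determines $W_N$,
$$H(Z_k\mid V,Z_{-k})\ge H(W_N\mid X,V,Z_{-k})\ge M-\delta-(K-1)\delta.$$
Summing over $k$ gives
$$1\ge H(Z_{1:K}\mid V)\ge\sum_kH(Z_k\mid V,Z_{-k})\ge K(M-K\delta).$$
Thus $\delta\ge(KM-1)/K^2$. ∎
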